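# Capacity-Free Generalization at the Optimal Rate via Signed Distributionally Robust Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

For long-tailed recognition, K. Li et al. (2024) bound the balanced risk by the objective of Distributionally Robust Augmentation (DRA) plus a remainder that does not involve model capacity. We show that, with $N$ instances in dimension $m$, every bound of this type can overestimate the risk of smooth losses by order $N^{-1/m}$, whatever the transport cost. We remove this barrier by letting the adversary use several augmented examples per instance, penalizing their moments, and allowing total negative weight $\varepsilon$. The new bound still holds for all models simultaneously. For losses with $r$ bounded derivatives, where $2\le r<m$ and $m\ge5$, it exceeds the true risk by at most order
$$N^{-2/m}(1+\varepsilon N^{2/m})^{1-r/2}+N^{-1/2},$$
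up to a logarithm when $r=m/2$. This reaches the parametric rate for $r>m/2$. A matching lower bound holds for every augmentation cost and every $\varepsilon\in[0,1]$.

## 1 Introduction

In long-tailed recognition, the empirical Class-Conditional Distribution (CCD) of a rare class is a poor substitute for the true one. K. Li et al. (2024) counter this shift with DRA, which moves each instance of class $j$ adversarially under a transport penalty with multiplier $\lambda_j$. Their main theorem (Theorems 3 and 14) bounds the balanced risk by the resulting objective $F$:
$$R_{bal}\le F(\theta)+\frac1L\sum_{j\in[L]}\lambda_jC(N_j;\eta).\tag{1}$$
The remainder $C(N;\eta)$ is of order $N^{-1/m}$. The bound places no restriction on the hypothesis class, which suits large networks.

However, it converges slowly. For the quadratic cost used in DRA, known Wasserstein estimates reduce the remainder to order $N^{-2/m}$ (Fournier & Guillin, 2015), but what matters is the whole right side of (1). For a linear loss of unit slope, $F$ exceeds the training loss by $1/(4\lambda)$, so the best multiplier still leaves a gap of order $N^{-1/m}$. Faster bounds for Distributionally Robust Optimization (DRO) are known, but they depend on the capacity of the loss class (Gao, 2023; Azizian et al., 2023; Le & Malick, 2024).

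We show that a fast rate and freedom from capacity are compatible. The slow rate comes from the form of the augmentation. Moving an instance to a single point changes a smooth loss at first order. A positive mixture of points can cancel the first-order change but not the second. A small amount of negative weight can cancel the higher orders as well.

Our contributions are as follows:

- We prove that no choice of transport cost in (1) improves on the gap $N^{-1/m}$.
- We introduce Signed DRA and prove a capacity-free bound for it under a moment condition. With $\varepsilon=0$, its objective is at most $F$ and the gap on smooth losses falls to $N^{-2/m}$. With negative weights, the gap falls as far as $N^{-1/2}$.
- We prove that the dependence on both $N$ and $\varepsilon$ is optimal among all augmentation schemes, up to one logarithm when $r=m/2$.

## 2 Related Works

### 2.1 Capacity-free bounds

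The penalized objective behind DRA is due to Sinha et al. (2017). Bounds such as (1) follow from Wasserstein concentration, as in Mohajerin Esfahani & Kuhn (2018). The underlying rates are studied by Fournier & Guillin (2015), Weed & Bach (2019) and Dedecker et al. (2026). The concave certificates of Chu (2026) also rely on a transport budget of order $N^{-1/m}$. Maurer (2023) treats unconstrained classes through regularity near the training points. Ashlagi et al. (2021) and Hanneke et al. (2023) use average smoothness of order at most one.

### 2.2 Fast rates for restricted classes

Gao (2023), Azizian et al. (2023), Le & Malick (2024) and Birrell & Shen (2026) obtain fast DRO guarantees by controlling the complexity of the loss class. For a fixed ball of $C^r$ functions, uniform convergence at rate $N^{-\min(r/m,1/2)}$, with a logarithm at $r=m/2$, is classical; see Kloeckner (2020). Those results do not apply outside the chosen class.

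### 2.3 Transport with moment constraints

Costs that depend on the whole conditional law of a displacement were developed by Gozlan et al. (2017). The closest model to ours is the perturbed martingale DRO of J. Li et al. (2022), which constrains the mean displacement and has a linear correction in its dual. Our case $r=2$, $\varepsilon=0$ is a penalized relative of that model. Second-order transport duality is studied by Bołbotowski & Bouchitté (2025).

## 3 Risk Certificates under Class-Conditional Distribution Shift

### 3.1 Problem setup

Throughout, $m\ge5$, $r$ is an integer with $2\le r<m$, and $\varepsilon\in[0,1]$. Class $j\in[L]$ has distribution $P_j$ on $\mathbb R^m$, and $\hat P_j$ is the empirical distribution of $N_j\ge1$ independent instances. We write $\mu f=\int f\,d\mu$.

A *loss* is any locally bounded Borel function that is integrable for the distribution under consideration. A model $\theta$ has class-wise losses $\ell_j=l_\theta(\cdot,j)$ and balanced risk
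$$R(\theta)=\frac1L\sum_jP_j\ell_j .$$
This bounds the balanced error $R_{bal}$ whenever $l_\theta$ dominates the 0–1 loss. The DRA objective is
$$F(\theta)=\frac1L\sum_j\int\sup_z\{\ell_j(z)-\lambda_j|z-x|^2\}\,d\hat P_j(x).$$

Smoothness is measured by $\|\ell\|_r=\max_{1\le k\le r}\sup_x\|D^k\ell(x)\|_{\rm op}$, which is infinite if $\ell\notin C^r$. Positive constants $C,\kappa$ may change between lines and depend only on $m,r$ unless stated otherwise.

### 3.2 Quantifying the width of a certificate

An *augmentation* is a finite weighted set of examples $\nu=\sum_kw_k\delta_{z_k}$ with $\sum_kw_k=1$. Let $\mathcal A_\varepsilon$ be the set of augmentations whose negative part has mass at most $\varepsilon$.

Consider one class, with distribution $P$ and sample $x_1,\dots,x_N$. A *scheme with budget $\varepsilon$* consists of a number $B\ge0$ and costs $\mathsf c_i:\mathcal A_\varepsilon\to[0,\infty]$ with $\mathsf c_i(\delta_{x_i})=0$. These may depend on $P$ and on the whole sample, but not on the loss. The scheme's certificate is
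$$U(\ell)=\inf_{\lambda>0}\Big\{\lambda B+\frac1N\sum_i\sup_{\nu\in\mathcal A_\varepsilon}[\nu\ell-\lambda\mathsf c_i(\nu)]\Big\}.$$
The scheme is *valid* if $U(\ell)\ge P\ell$ for every Lipschitz $\ell$. Its *width* is
$$\mathrm{Wid}=\sup_{\|\ell\|_r\le1}\{U(\ell)-P\ell\}.$$

A *transport scheme* has costs that are finite only on Dirac masses. The bound (1), with any cost and optimized multipliers, is of this kind.

**Proposition 1.** *Let $P$ be uniform on $[0,1]^m$. For every sample, every valid transport scheme has $\mathrm{Wid}\ge\kappa N^{-1/m}$.*

The proof is in Appendix A.1. Thus a new ground cost or a sharper concentration inequality cannot remove the barrier.

## 4 Signed Distributionally Robust Augmentation

### 4.1 Formulating higher-order robustness via min-max optimization

We charge an augmentation for its spread and for each moment it fails to preserve:
$$\mathsf c_r(x,\nu)=\int|z-x|^r\,d|\nu|(z)+\sum_{1\le|\alpha|<r}\Big|\int(z-x)^\alpha\,d\nu(z)\Big|.$$
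The Signed DRA objective is
$$F_{r,\varepsilon}(\theta)=\frac1L\sum_j\hat P_j\Phi_{\lambda_j}\ell_j,\qquad \Phi_\lambda\ell(x)=\sup_{\nu\in\mathcal A_\varepsilon}\{\nu\ell-\lambda\mathsf c_r(x,\nu)\}.$$
Like DRA, it is an average of per-instance terms with one multiplier per class. Since $\mathsf c_r(x,\nu)\ge\int|z-x|^2d\nu$ for probability measures $\nu$, we have
$$F_{r,0}(\theta)\le F(\theta).\tag{2}$$

The supremum over weighted sets reduces to optimizations over single examples. Let $\mathcal T$ be the set of polynomials of degree less than $r$ with no constant term and all coefficients in $[-1,1]$.

**Theorem 2.** *With the convention $0\cdot\infty=0$,*
$$\Phi_\lambda\ell(x)=\min_{T\in\mathcal T}\big\{v^+(T)+\varepsilon\,(v^+(T)-v^-(T))\big\},$$
*where*
$$v^+(T)=\sup_z\{\ell(z)-\lambda T(z-x)-\lambda|z-x|^r\},$$
$$v^-(T)=\inf_z\{\ell(z)-\lambda T(z-x)+\lambda|z-x|^r\}.$$
*The same holds when $z$ and the supports of augmentations are restricted to a set containing $x$.*

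Any choice of $T$ therefore gives an upper bound on the objective. Taking $\lambda T$ to be the nonconstant part of the Taylor polynomial gives $v^+=v^-=\ell(x)$ when $\lambda\ge\|\ell\|_r$. Hence
$$\Phi_\lambda\ell=\ell\quad\text{if }\lambda\ge\|\ell\|_r.\tag{3}$$

### 4.2 Generalization at the optimal rate

Define
$$\rho(N)=N^{-2/m}(1+\varepsilon N^{2/m})^{1-r/2}+N^{-1/2}.$$
Let $\bar\rho=\rho$, except that the last term is multiplied by $\log(eN)$ when $r=m/2$.

**Theorem 3** (Simplified version of Theorem 11). *Suppose every $P_j$ has a finite moment of order $q>rm/(m-r)$. With probability at least $1-\eta$, simultaneously for all models and all positive multipliers,*
$$R(\theta)\le F_{r,\varepsilon}(\theta)+\frac1L\sum_j\lambda_jB(N_j;\eta),\tag{4}$$
*where $B(N;\eta)=O(\bar\rho(N))$ for fixed $L$ and $\eta$, uniformly in $\varepsilon$.*

The theorem assumes no smoothness, continuity or capacity bound. Let $U(\theta)$ be the infimum of the right side of (4) over the multipliers.

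**Corollary 4.** *On the event of Theorem 11, every model satisfies*
$$R(\theta)\le U(\theta)\le R(\theta)+\frac2L\sum_j\|\ell_j\|_r\,B(N_j;\eta).\tag{5}$$
*In particular, a minimizer of $U$ over an arbitrary hypothesis class has risk at most the infimum of the right side over that class.*

For $r=\lfloor m/2\rfloor+1$ and $\varepsilon=1$, the last term is $O\big(L^{-1}\sum_j\|\ell_j\|_rN_j^{-1/2}\big)$. Only the comparison model needs to be smooth.

**Theorem 5** (Optimality). *Let $P$ be uniform on $[0,1]^m$. For every sample in this cube, every valid scheme with budget $\varepsilon$ satisfies*
$$\mathrm{Wid}\ge\kappa N^{-2/m}(1+\varepsilon N^{2/m})^{1-r/2}.$$
*With probability at least $9/10$, all such schemes satisfy $\mathrm{Wid}\ge\kappa\rho(N)$.*

By (5), Signed DRA has width at most $2B(N;\eta)$. Thus, for $r\ne m/2$, neither its cost nor its remainder can be improved in order. The main regimes are as follows.

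| Augmentation | Width on $C^r$ losses |
|---|---|
| One example, any transport cost | at least $N^{-1/m}$ |
| Nonnegative weights | $\asymp N^{-2/m}$ |
| $\varepsilon\ge N^{-2/m}$, $r<m/2$ | $\asymp\varepsilon^{1-r/2}N^{-r/m}$ |
| $\varepsilon\ge N^{-(2r-m)/(m(r-2))}$, $r>m/2$ | $\asymp N^{-1/2}$ |

The threshold in the last row tends to zero, and it is also necessary up to a constant.

### 4.3 Discussion with prior works

**Relation to DRA.** For $(r,\varepsilon)=(2,0)$, (2) shows that (4) strengthens (1) for the quadratic cost, even after the remainder of (1) is improved to order $N^{-2/m}$. For $\varepsilon>0$, the new objective can exceed $F$ on rough losses. Applying the theorem to both parameter choices at level $\eta/2$ and taking the smaller certificate retains both guarantees.

**Relation to smoothness bounds.** On a ball of $C^r$ losses, (3) and (4) with $\varepsilon=1$ recover the classical uniform rate. The difficulty in Theorem 3 is that the loss is arbitrary, and each instance has its own polynomial with its own approximation error. Remark 3 gives a consequence for piecewise smooth losses, whose $C^r$ norm is infinite.

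**Origin of the techniques.** The stopping-time argument follows the tradition of Calderón & Zygmund (1961). The entropy of convex functions was used for empirical transport by Chizat et al. (2020). Absorbing fluctuations into a negative term is the idea behind offset complexity (Liang et al., 2015). Our treatment of unbounded support follows Dereich et al. (2013) and Fournier & Guillin (2015). The lower bound adapts the test-function argument of Korovkin (1960), and negative weights play the role they have in higher-order kernels (Tsybakov, 2009).

## 5 Conclusion

We determined how tight a capacity-free augmentation bound can be on smooth losses, as a function of the negative weight allowed. Signed DRA attains this rate and improves the gap of DRA from $N^{-1/m}$ to as little as $N^{-1/2}$. The results concern statistical rates. Their constants depend on the dimension, higher orders require higher moments, and evaluating the certificate requires global inner optimization, as it does for (1). We make no empirical claim.

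## A Proofs and Further Analysis

We write $h=N^{-1/m}$. Besides the inequalities of Chernoff, Bernstein and McDiarmid, we use two published results.

**Lemma 6** (Fan, 1953). *Let $X$ be a compact convex subset of a Euclidean space and $Y$ a convex set. If $G:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_YG=\sup_Y\min_XG$.*

**Lemma 7** (Bronshtein, 1976; van der Vaart & Wellner, 1996, Corollary 2.7.10). *The convex, 1-Lipschitz functions $[0,1]^m\to[-1,1]$ have a $t$-net in the supremum norm of log-cardinality at most $Ct^{-m/2}$.*

### A.1 Proof of Proposition 1

Let $D=\sup_{\|\ell\|_r\le1}|(P-\hat P)\ell|$. Since $\mathsf c_i(\delta_{x_i})=0$, we have $U(\ell)\ge\hat P\ell$. Also, $U$ is positively homogeneous. Therefore
$$D\le\mathrm{Wid},\qquad U(\phi)-\hat P\phi\le2M\,\mathrm{Wid}\quad\text{if }\|\phi\|_r\le M.\tag{6}$$

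**Lemma 8.** *Consider a valid scheme and functions $\phi_1,\dots,\phi_n$ with $\|\phi_k\|_r\le M$. Suppose that a Lipschitz function $\ell$ satisfies*
$$\nu\ell\le b+\frac1n\sum_k|\nu\phi_k-\phi_k(x_i)|$$
*for all $i$ and $\nu$ with $\mathsf c_i(\nu)<\infty$. Then $P\ell\le b+4M\,\mathrm{Wid}$.*

*Proof.* Assume the width is finite and fix $\zeta>0$. By (6), for each of the $2n$ functions $\phi=\pm\phi_k$ there is $\lambda_\phi>0$ such that
$$\lambda_\phi B+\frac1N\sum_ie_{i,\phi}\le2M\,\mathrm{Wid}+\zeta,\qquad e_{i,\phi}:=\sup_\nu[\nu\phi-\phi(x_i)-\lambda_\phi\mathsf c_i(\nu)]\ge0.$$
It follows that
$$|\nu\phi_k-\phi_k(x_i)|\le\sum_{\phi=\pm\phi_k}\big(e_{i,\phi}+\lambda_\phi\mathsf c_i(\nu)\big).$$
Taking $\lambda=n^{-1}\sum_\phi\lambda_\phi$ in the definition of $U$ gives $P\ell\le U(\ell)\le b+4M\,\mathrm{Wid}+2\zeta$. Let $\zeta\to0$. □

Let $S=\{x_1,\dots,x_N\}$. A ball of radius $h/4$ has volume at most $2^{-m}/N$, so the uniform distribution satisfies
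$$P\{\operatorname{dist}(\cdot,S)\ge h/4\}\ge1/2.\tag{7}$$
For a transport scheme, apply Lemma 8 with $\ell=\operatorname{dist}(\cdot,S)/m$, $\phi_k(z)=z_k$, $n=m$ and $b=0$. This gives $4\,\mathrm{Wid}\ge h/(8m)$. □

### A.2 Proof of Theorem 2

By scaling, take $\lambda=1$. For finitely supported probability measures $\mu_\pm$, put $\nu=(1+\varepsilon)\mu_+-\varepsilon\mu_-\in\mathcal A_\varepsilon$ and
$$G(T;\mu_+,\mu_-)=\nu[\ell-T(\cdot-x)]-\big((1+\varepsilon)\mu_++\varepsilon\mu_-\big)|\cdot-x|^r.$$
The supremum of $G$ over $\mu_\pm$ is $v^+(T)+\varepsilon(v^+(T)-v^-(T))$.

Minimizing over $T$ produces the moment terms of $\mathsf c_r$. Since $|\nu|\le(1+\varepsilon)\mu_++\varepsilon\mu_-$, we get
$$\min_TG\le\nu\ell-\mathsf c_r(x,\nu).$$
Conversely, let $\nu\in\mathcal A_\varepsilon$ have negative mass $e$. Equality holds for
$$(1+\varepsilon)\mu_+=\nu^++(\varepsilon-e)\delta_x,\qquad\varepsilon\mu_-=\nu^-+(\varepsilon-e)\delta_x,$$
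with $\mu_-$ arbitrary if $\varepsilon=0$. Thus $\sup_{\mu_\pm}\min_TG=\Phi_\lambda\ell(x)$, and Lemma 6 completes the proof. Restricting supports to a set containing $x$ changes none of these steps. □

### A.3 The bound on a cube

Let $P$ be any distribution on $\Omega=[0,1)^m$. All cubes are half-open. A dyadic cube $Q$ has side $s_Q$ and, if $Q\ne\Omega$, parent $Q^*$.

Let $\mathcal D_Q$ consist of the differences of two convex functions on $Q$, each bounded in absolute value by 1 and $s_Q^{-1}$-Lipschitz. This class is convex and symmetric, and it contains the restrictions of members of $\mathcal D_{Q^*}$. Let $\mathcal D_Q^+$ be its nonnegative members, and set
$$Y_t(Q)=\sup_{d\in\mathcal D_Q^+}\big\{\hat P[(d-t)_+1_Q]-P[d\,1_Q]\big\}\ge0.$$

**Lemma 9.** *For every $t>0$, $\;EY_t(Q)\le Ct^{1-m/2}/N$.*

*Proof.* Since $0\le d\le2$, we may assume $t<2$. Put $t_k=2^kt/4$, and let $K$ be the first index with $t_K\ge2$. By Lemma 7, $\mathcal D_Q^+$ has $t_k$-nets of log-cardinality at most $Ct_k^{-m/2}$. At level $K$ use the net $\{0\}$.

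Extend functions by zero outside $Q$. Given $d$, choose its approximation $d_k$ in the $k$-th net and put $\phi_k=(d_k-2t_k)_+$. Then
$$(d-3t_k)_+\le\phi_k\le(d-t_k)_+,\qquad\phi_K=0.$$
Every $\phi_k$ vanishes outside $V=\{d>t_0\}$, and $(d-t)_+\le\phi_0\le d-t_01_V$.

The increment $\Delta_k=\phi_k-\phi_{k+1}$ satisfies $|\Delta_k|\le6t_k$. As $d$ varies, it ranges over a deterministic set $\mathcal H_k$ with $\log|\mathcal H_k|\le Ct_k^{-m/2}$. Let $\gamma_k=(1-2^{-1/4})2^{-k/4}t_0$, so that $\sum_k\gamma_k\le t_0$. Then
$$\hat P(d-t)_+-Pd\le(\hat P-P)\phi_0-t_0P(V)\le\sum_{k<K}\max_{\Delta\in\mathcal H_k}X_k(\Delta),$$
where $X_k(\Delta)=(\hat P-P)\Delta-\gamma_kP(\Delta\ne0)$.

Put $\beta_k=\gamma_k/(6t_k)^2$, so that $|\beta_k\Delta|\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\log Pe^{\beta_k\Delta}\le\beta_k\big(P\Delta+\gamma_kP(\Delta\ne0)\big).$$
Hence $Ee^{N\beta_kX_k(\Delta)}\le1$. By Jensen's inequality,
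$$E\max_{\mathcal H_k}X_k\le\frac{\log|\mathcal H_k|}{N\beta_k}\le\frac CN\,t^{1-m/2}\,2^{k(9/4-m/2)}.$$
These bounds are summable because $m\ge5$. □

Let $\Phi^\Omega$ denote $\Phi_1$ with supports restricted to $\Omega$. Define
$$\Gamma=\sup_\ell\{P\ell-\hat P\Phi^\Omega\ell\},$$
where $\ell$ ranges over all bounded Borel functions on $\Omega$.

**Proposition 10.** *We have $0\le\Gamma\le C$ and $E\Gamma\le C\bar\rho(N)$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\Gamma\le C\bar\rho(N)+C\min\{1,\sqrt{t/N}\}.$$

*Proof.* Taking $\ell=0$ gives $\Gamma\ge0$. The inequality $\ell(z)-\Phi^\Omega\ell(x)\le\mathsf c_r(x,\delta_z)\le C$ gives $\Gamma\le C$. Since $|\nu|(\Omega)\le3$, the cost $\mathsf c_r(x,\nu)$ is $C$-Lipschitz in $x\in\Omega$. Thus $\Gamma$ is $C/N$-Lipschitz in each instance, and in particular measurable. By McDiarmid's inequality it remains to bound $E\Gamma$.

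**Step 1: one majorant per instance.** Fix $\ell$ and $\zeta>0$. Let $T_i$ and $v_i^\pm$ be given by Theorem 2 at $x_i$, and note that $v_i^-\le\ell(x_i)\le v_i^+$. Put
$$g_i(z)=v_i^++T_i(z-x_i),\qquad u_i(z)=g_i(z)+|z-x_i|^r,\qquad\omega_i=v_i^+-v_i^-+\zeta>0.$$
Then, on $\Omega$,
$$\ell\le u_i\le\ell+\omega_i+2|\cdot-x_i|^r,\qquad u_i(x_i)+\varepsilon\omega_i\le\Phi^\Omega\ell(x_i)+\zeta.\tag{8}$$

**Step 2: a stopping rule.** Set $I(\Omega)=[N]$. For the other dyadic cubes, set
$$I(Q)=\{i:x_i\in Q,\ \omega_i\le s_Q^r\}.$$
Then $I(Q)\subset I(Q^*)$. Call $Q$ *active* if $I(Q)\neq\emptyset$, and *terminal* if it is inactive and its parent is active. Since all $\omega_i$ are positive, there are finitely many active cubes, and the terminal cubes partition $\Omega$. Let $\mathcal Q$ be the set of active or terminal cubes other than $\Omega$.

For active $Q$, put $f_Q=\min_{i\in I(Q)}u_i$. Define polynomials $\pi_Q\ge f_Q$ on $Q$, of degree less than $r$, as follows.

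- For the root, $\pi_\Omega$ is the constant $\sup_\Omega f_\Omega$.
- For another active cube, $\pi_Q=g_i+(\sqrt m\,s_Q)^r$ for one chosen $i\in I(Q)$.
- For a terminal cube, $f_Q=\pi_Q=\pi_{Q^*}$.

We claim that all these cubes satisfy
$$\pi_Q-f_Q\in Cs_Q^r\,\mathcal D_Q^+.\tag{9}$$
This is trivial for terminal cubes. For active $Q\ne\Omega$ and $i\in I(Q)$, (8) gives $|g_i-\ell|\le Cs_Q^r$ on $Q$. Hence the polynomial $\pi_Q-g_i$ is bounded by $Cs_Q^r$ there.

Rescale $Q$ to the unit cube, with variable $y$. By equivalence of norms on polynomials, and because $r\ge2$, the function $\pi_Q-u_i$ has $C^2$ norm at most $Cs_Q^r$ in $y$. Adding $C's_Q^r|y|^2$ therefore makes $\pi_Q-f_Q=\max_{i\in I(Q)}(\pi_Q-u_i)$ convex, with values and Lipschitz constant $O(s_Q^r)$. This proves (9) for $Q$.

At the root, the first two derivatives of every $u_i$ are bounded by $C$. So $0\le\pi_\Omega-f_\Omega\le C$, and the same convexification applies.

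For $Q\in\mathcal Q$, put $d_Q=f_Q-f_{Q^*}$ on $Q$. This is nonnegative. If $Q$ is active, then $\ell\le f_{Q^*}\le f_Q\le\ell+Cs_Q^r$ on $Q$. Together with (9), this gives
$$|\pi_Q-\pi_{Q^*}|\le Cs_Q^r\quad\text{on }Q,\tag{10}$$
which is trivial for terminal $Q$. By norm equivalence again, $\pi_Q-\pi_{Q^*}\in Cs_Q^r\mathcal D_Q$. The identity
$$d_Q=(\pi_Q-\pi_{Q^*})-(\pi_Q-f_Q)+(\pi_{Q^*}-f_{Q^*})$$
now yields, for a constant $C_0$,
$$d_Q\in C_0s_Q^r\,\mathcal D_Q^+.\tag{11}$$

**Step 3: using the negative weight.** Define the piecewise polynomial
$$G=\sum_{Q\text{ terminal}}\pi_Q1_Q=\pi_\Omega+\sum_{Q\in\mathcal Q}(\pi_Q-\pi_{Q^*})1_Q.$$
For an active cube $W$ and $z\in W$, telescoping gives
$$f_W(z)=G(z)-\sum_{Q\in\mathcal Q:\ z\in Q\subsetneq W}d_Q(z).\tag{12}$$
Taking $W=\Omega$, we obtain
$$\ell\le G-\sum_{Q\in\mathcal Q}d_Q1_Q.\tag{13}$$

For instance $i$, take instead the smallest $W$ with $i\in I(W)$. Every dyadic $Q\subsetneq W$ containing $x_i$ has $s_Q^r<\omega_i$. These numbers form a geometric sequence, so their sum is at most $2\omega_i$. Since $u_i(x_i)\ge f_W(x_i)$, (12) implies
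$$u_i(x_i)+\varepsilon\omega_i\ge G(x_i)-\sum_{Q\in\mathcal Q:\ x_i\in Q}\Big(d_Q(x_i)-\frac\varepsilon2s_Q^r\Big)_+.\tag{14}$$

Let $Z(Q)$ be the supremum of $|(P-\hat P)(\pi1_Q)|$ over polynomials of degree less than $r$ with $|\pi|\le1$ on $Q$. Integrate (13) against $P$, average (14) over $i$, and subtract. Using (8), (10) and (11), and then letting $\zeta\to0$, we get
$$\Gamma\le C\sum_{Q\text{ dyadic}}s_Q^r\big(Z(Q)+Y_{\varepsilon'}(Q)\big),\qquad\varepsilon'=\frac{\varepsilon}{2C_0}.\tag{15}$$
Here we extended the sum to all dyadic cubes, since its terms are nonnegative. The right side does not depend on $\ell$.

**Step 4: summing over scales.** The root alone gives
$$P\ell-\hat P\Phi^\Omega\ell\le(\hat P-P)(\pi_\Omega-f_\Omega)\le C\big(Y_t(\Omega)+t\big).$$
With $t=h^2$, Lemma 9 gives $E\Gamma\le Ch^2$. This settles the cases $r=2$ and $\varepsilon\le h^2$. Assume now that $r>2$ and $\varepsilon>h^2$.

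Expanding in monomials rescaled to $Q$ gives $EZ(Q)\le C\min\{P(Q),\sqrt{P(Q)/N}\}$. There are $s^{-m}$ cubes of side $s$. By Cauchy–Schwarz, with $s$ ranging over dyadic numbers at most 1,
$$\sum_Qs_Q^r\,EZ(Q)\le C\sum_ss^r\min\{1,(h/s)^{m/2}\}\le Ch^r+CN^{-1/2}\sum_{h<s\le1}s^{r-m/2}\le C\bar\rho(N).$$

For every $t>0$ we have $Y_{\varepsilon'}(Q)\le Y_t(Q)+t\hat P(Q)$. Applying Lemma 9 with $t=(h/s)^2$, and also directly with $t=\varepsilon'$, gives
$$\sum_{s_Q=s}EY_{\varepsilon'}(Q)\le C\min\{(h/s)^2,\ \varepsilon^{1-m/2}(h/s)^m\}.$$
Split the scales at $H=h/\sqrt\varepsilon$. Since $2<r<m$,
$$\sum_Qs_Q^r\,EY_{\varepsilon'}(Q)\le Ch^2\sum_{s\le H}s^{r-2}+C\varepsilon^{1-m/2}h^m\sum_{s>H}s^{r-m}\le C\varepsilon^{1-r/2}h^r.$$
This is at most $C\rho(N)$ because $\varepsilon>h^2$. Substitution in (15) finishes the proof. □

### A.4 Theorem 11 and proof

**Theorem 11** (Generalization bound). *Let $q>rm/(m-r)$. Suppose that for each $j$ there is a point $o_j$ with $P_j|\cdot-o_j|^q\le A$. For $\eta\in(0,1)$, put $t=\log(8L/\eta)$, $a=\min\{1/2,r/m\}$ and*
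$$B(N;\eta)=C\Big\{\bar\rho(N)+\Big(\frac tN\Big)^a+\frac tN\Big(\frac{NL}\eta\Big)^{r/q}\Big\},$$
*where $C$ depends only on $m,r,q,A$. With probability at least $1-\eta$, for all $j$, all losses $\ell$ and all $\lambda>0$,*
$$P_j\ell\le\hat P_j\Phi_\lambda\ell+\lambda B(N_j;\eta).$$

Averaging over classes gives (4). Moreover, $1-r/q>r/m$ and $N^{-r/m}\le C\rho(N)$, so $B(N;\eta)=O(\bar\rho(N))$ for fixed $L,\eta$. Thus Theorem 3 follows.

*Proof.* Here constants may also depend on $q,A$. Fix a class and translate so that $o_j=0$. Since $\Phi_\lambda\ell=\lambda\Phi_1(\ell/\lambda)$, it suffices to treat $\lambda=1$ with failure probability $8e^{-t}$. We may assume $\hat P\Phi_1\ell<\infty$.

**Reduction to cubes.** Let $\Omega_k=[-2^k,2^k)^m$, $S_0=\Omega_0$ and $S_k=\Omega_k\setminus\Omega_{k-1}$. Put
$$p_k=P(S_k),\qquad\hat p_k=\hat P(S_k),\qquad n_k=N\hat p_k,\qquad\mu_k=\min(p_k,\hat p_k).$$
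Markov's inequality gives $p_k\le C2^{-kq}$. The condition on $q$ then implies
$$\sum_k(1+k)2^{kr}p_k^{1-r/m}\le C.\tag{16}$$

When $\mu_k>0$, let $P^k$ and $\hat P^k$ be the conditional distributions on $S_k$. Let $\Gamma_k$ be the quantity of Proposition 10 for these distributions after rescaling $\Omega_k$ to $\Omega$. A dilation by $\sigma\ge1$ multiplies $\mathsf c_r$ by at most $\sigma^r$, and restricting supports decreases $\Phi_1$. Hence
$$P^k\ell-\hat P^k\Phi_1\ell\le2^{(k+1)r}\Gamma_k.$$

The positive measures $P-\sum_k\mu_kP^k$ and $\hat P-\sum_k\mu_k\hat P^k$ have equal mass. Integrate the inequality $\ell(z)-\Phi_1\ell(x)\le C(1+|z|^r+|x|^r)$ against any coupling of them. We obtain, for all $\ell$,
$$P\ell-\hat P\Phi_1\ell\le C\sum_k2^{kr}\big(\mu_k\Gamma_k+|p_k-\hat p_k|\big).\tag{17}$$

**Error within the shells.** For $1\le n\le N$,
$$\bar\rho(n)\le C(N/n)^{r/m}\bar\rho(N).$$
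For the first term of $\bar\rho$, this follows by writing it as $n^{-r/m}(n^{-2/m}+\varepsilon)^{1-r/2}$. For the second, it is immediate if $r\ge m/2$, and otherwise follows from $n^{-1/2}\le n^{-r/m}$.

Put $t_k=t+k$. Condition on the shell containing each instance and apply Proposition 10. Using $\min(1,\sqrt u)\le u^a$, we get, except with probability $e^{-t_k}$,
$$\mu_k\Gamma_k\le C\mu_k\big\{\bar\rho(n_k)+(t_k/n_k)^a\big\}\le Cp_k^{1-r/m}\bar\rho(N)+Cp_k^{1-a}(t_k/N)^a.$$

**Error in the shell masses.** By Chernoff's bound, except with probability $e^{-t_k}$,
$$p_k-\hat p_k\le\min\{p_k,\sqrt{2p_kt_k/N}\}\le Cp_k^{1-a}(t_k/N)^a.$$

Let $K\ge0$ be the least integer with $2^{Kq}\ge ANe^t$. Except with probability $e^{-t}$, all instances lie in $\Omega_K$, so $\hat p_k=0$ for $k>K$. For $k\le K$, put $t_k'=t+\min(k,K-k)$. Bernstein's inequality gives, except with probability $e^{-t_k'}$,
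$$\hat p_k-p_k\le\sqrt{2p_kt_k'/N}+t_k'/N\le Cp_k^{1-a}(t_k/N)^a+Ct_k'/N.$$
The last step uses $\sqrt{pu}\le p^{1-a}u^a+u$. Finally,
$$\sum_{k\le K}2^{kr}t_k'\le Ct\,2^{Kr}\le Ct\,(Ne^t)^{r/q}.$$

The failure probabilities sum to at most $e^{-t}\big(1+4/(1-e^{-1})\big)\le8e^{-t}$. Insert the estimates into (17), and use (16) together with $p_k^{1-a}\le p_k^{1-r/m}$. This gives the stated remainder. A union bound over the classes completes the proof. □

**Remark 1.** Any moment $q>r$ suffices for a vanishing remainder. Choose $0<b\le2/m$ with $b<1-r/q$. Since $\bar\rho(n)\le Cn^{-b}$, the same proof applies with $b$ in place of both exponents $a$ and $r/m$. The first two terms of $B$ become $(t/N)^b$, and the constant also depends on $b$.

**Remark 2.** K. Li et al. state a logarithmic dependence on $1/\eta$ under a polynomial moment. Such a dependence needs stronger tails. For $\ell(z)=-|z|^2$ and $\lambda=1$, the DRA objective is $-\frac12\hat P|x|^2$. A valid remainder must therefore be at least $\frac12\hat P|x|^2-P|x|^2$. For Pareto tails and fixed $N$, the upper $\eta$-quantile of this quantity grows polynomially in $1/\eta$. This is why $B$ has its third term.

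### A.5 Proof of Corollary 4

The first inequality in (5) holds because the event of Theorem 11 covers all multipliers. For the second, take $\lambda_j>\|\ell_j\|_r$. By (3), $\Phi_{\lambda_j}(\pm\ell_j)=\pm\ell_j$. Theorem 11 applied to $-\ell_j$ gives $\hat P_j\ell_j\le P_j\ell_j+\lambda_jB(N_j;\eta)$. Thus
$$\hat P_j\Phi_{\lambda_j}\ell_j+\lambda_jB(N_j;\eta)\le P_j\ell_j+2\lambda_jB(N_j;\eta).$$
Let $\lambda_j\downarrow\|\ell_j\|_r$ and average over $j$. For a minimizer $\hat\theta$, use $R(\hat\theta)\le U(\hat\theta)\le U(\theta)$. □

**Remark 3** (Piecewise smooth losses). Let $\ell$ be 1-Lipschitz. Suppose that outside a closed set $\Sigma$ it is $C^r$, with derivatives of orders $1,\dots,r$ bounded by 1. Up to scaling, this includes the cross-entropy of a ReLU network. Fix $H\in(0,1]$ and $\lambda=3H^{1-r}$.

If $\operatorname{dist}(x,\Sigma)>H$, the Taylor remainder at $x$ is at most $\lambda|u|^r$ for every displacement $u$. For $|u|\le H$ this is Taylor's theorem. For $|u|>H$, the remainder is at most $|u|+\sum_{1\le k<r}|u|^k/k!\le\lambda|u|^r$. So $\Phi_\lambda\ell(x)=\ell(x)$. At all other points, the choice $T=0$ gives $\Phi_\lambda\ell(x)\le\ell(x)+3H$.

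The certificate therefore exceeds the training loss by at most
$$3H\,\hat P\{\operatorname{dist}(\cdot,\Sigma)\le H\}+3H^{1-r}B(N;\eta).$$
Take $\varepsilon=1$, $r<m/2$ and $H=N^{-r/((r+1)m)}$. If the displayed empirical fraction is $O(H)$, the excess is $O(N^{-2r/((r+1)m)})$. This is $o(N^{-1/m})$, although the loss need not be differentiable.

### A.6 Proof of Theorem 5

For an integer $J\ge1$, define
$$\psi(u)=\frac1{mJ}\sum_{k=1}^m\sum_{n=1}^J(1-\cos nu_k)\in[0,2].$$
We first show that
$$\psi(u)\ge\kappa\min\{1,J^2|u|^2\}\quad\text{for }u\in[-1,1]^m.\tag{18}$$
Let $s=\max_k|u_k|$. If $Js\ge2\pi$, then $|\sum_{n\le J}\cos ns|\le1/\sin(s/2)\le\pi/s\le J/2$. If $Js<2\pi$, then $ns\le4$ for $n\le\lceil J/2\rceil$, and for these $n$ we have $1-\cos ns\ge\kappa n^2s^2$. Both cases give (18).

Let $\ell=\min_i\psi(\cdot-x_i)$. By (7) and (18), $P\ell\ge\kappa_1\min\{1,J^2h^2\}$ for some $\kappa_1\in(0,1]$. For every $i$ and $\nu\in\mathcal A_\varepsilon$,
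$$\nu\ell\le\nu^+\psi(\cdot-x_i)\le\nu\psi(\cdot-x_i)+2\varepsilon.$$
We also have the identity
$$1-\cos(y-y_0)=-\cos y_0\,(\cos y-\cos y_0)-\sin y_0\,(\sin y-\sin y_0).$$
Hence Lemma 8 applies to $\ell/2$, with the $2mJ$ functions $\cos nz_k$ and $\sin nz_k$, and with $M=J^r$ and $b=\varepsilon$. It gives
$$8J^r\,\mathrm{Wid}\ge\kappa_1\min\{1,J^2h^2\}-2\varepsilon.\tag{19}$$

**Small budgets.** If $\varepsilon\le\kappa_1/4$, choose $J=\max\{1,\lceil h^{-1}\sqrt{4\varepsilon/\kappa_1}\,\rceil\}$. Then $Jh\le2$, and the right side of (19) is at least $\kappa_1J^2h^2/8$. Since $J^2\le C(1+\varepsilon/h^2)$,
$$\mathrm{Wid}\ge\kappa h^2J^{2-r}\ge\kappa' h^2(1+\varepsilon/h^2)^{1-r/2}.$$

**Large budgets.** If $\varepsilon>\kappa_1/4$, it suffices to show $\mathrm{Wid}\ge\kappa h^r$. Divide the unit cube into $n^m$ equal cubes, where $n=\lceil(2N)^{1/m}\rceil$. At least half have no instance in their interior. In each of those, place a rescaled copy of a fixed smooth nonnegative bump, supported in the interior and of height $\kappa n^{-r}$. For small enough $\kappa$, their sum $\phi$ satisfies $\|\phi\|_r\le1$, $\hat P\phi=0$ and $P\phi\ge\kappa'h^r$. By (6), $\mathrm{Wid}\ge D\ge\kappa'h^r$. This proves the first assertion.

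**The parametric term.** By (6), $\mathrm{Wid}\ge|(P-\hat P)z_1|$. By the central limit theorem, there are $\kappa>0$ and $N_0$ such that this is at least $\kappa N^{-1/2}$ with probability at least $9/10$ whenever $N\ge N_0$. For $N<N_0$, the deterministic bound $D\ge\kappa'h^r$ gives the same conclusion after decreasing $\kappa$. Combining this with the first assertion gives $\mathrm{Wid}\ge\kappa\rho(N)$. □
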